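\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dx}{\,\mathrm{d}x}

\title[Optimal harvesting with grazing]{Optimal harvesting with grazing:\\
a short proof by Picone's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the harvesting model
\[
\left\{
\begin{aligned}
&-\Delta u=\lambda\Big[u-\frac{u^2}{K}-c\frac{u^2}{1+u^2}-h(x)u\Big] &&\text{in }\Omega,\\
&\frac{\partial u}{\partial\eta}+qu=0 &&\text{on }\partial\Omega,
\end{aligned}
\right.
\]
on a bounded $C^2$ domain, with effort $0\le h\le H<1$ and payoff
$\int_\Omega(hu-B_1h-B_2h^2)\dx$. For $c<2(1-H)$ and large $K$ and $\lambda$,
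Mallick, Ardra and Sasi showed that there is a unique positive solution and that an
optimal control exists. They also derived an optimality system and showed that its solution
is unique in dimensions two and three when $B_2$ is large. We give a short proof of all these
results, using Picone's inequality and one quadratic estimate for the yield. Under the
same assumptions on $c$, $K$ and $\lambda$, the proof works in every dimension and gives an
explicit threshold for $B_2$ that depends only on $c$, $H$ and $K$.
\end{abstract}

\maketitle

\noindent{\bf Keywords:} Optimal control, Grazing and harvesting, Robin boundary condition,
Picone's inequality, Uniqueness

\section{Introduction}\label{s1}

Fix a bounded domain $\Omega\subset\mathbb R^N$, $N\ge1$, of class $C^2$, with outer unit
normal $\eta$. This note concerns the control of the steady states
\begin{equation}\label{main}
\left\{
\begin{aligned}
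&-\Delta u=\lambda\Big[u-\frac{u^2}{K}-c\frac{u^2}{1+u^2}-h(x)u\Big]=:\lambda f_h(u)
 &&\text{in }\Omega,\\
&\frac{\partial u}{\partial\eta}+qu=0 &&\text{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
where $\lambda,K,c,q>0$. The unknown $u$ is the density of a species with carrying capacity
$K$. It is consumed by grazers at the saturating rate $cu^2/(1+u^2)$ (see \cite{May}) and
harvested with effort $h$. Given $0<H<1$ and cost coefficients $B_1,B_2>0$, one wants to
maximize
\[
J(h)=\int_\Omega hu_h\dx-\int_\Omega(B_1+B_2h)h\dx
\quad\text{over}\quad
U=\{h\in L^2(\Omega):0\le h\le H\},
\]
where $u_h$ denotes the positive solution of \eqref{main}.

Without grazing and under the Dirichlet condition, problems of this kind were treated by
Ca\~nada, G\'amez and Montero \cite{CGM} and by Ding and Lenhart \cite{DL}. G\'amez and
Montero \cite{GM} obtained uniqueness of the optimal control for a logistic model with a large
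crowding effect. Problem \eqref{main} was solved by Mallick, Ardra and Sasi
\cite{MAS}, whose main result comes in four parts, \cite[Theorems 1.1--1.4]{MAS}. Our purpose
is to give a simpler proof of all four.

Let $\mu>0$ be the constant defined in \eqref{phi} below, which depends only on $\Omega$ and
$q$. Our hypothesis throughout is

\smallskip
\noindent{\bf (A):}\quad
$\displaystyle a:=1-H-\frac c2>0,\qquad K>K^*:=\frac{32c}{a^2},\qquad
\lambda>\lambda^*:=\frac{2\mu}{a}.$
\smallskip

\noindent This is the setting of \cite{MAS}, namely $c<2(1-H)$ with $K$ and $\lambda$ large,
with the thresholds written out. The first theorem shows that $J$ is well defined.

\begin{theorem}\label{T1}
Assume {\rm(A)}. For every $h\in U$, problem \eqref{main} has exactly one positive solution
$u_h$, and $aK/4\le u_h\le K$.
\end{theorem}

\noindent The supremum of the payoff is then attained.

\begin{theorem}\label{T2}
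Assume {\rm(A)}. Then $J$ has a maximizer in $U$.
\end{theorem}

\noindent Maximizers are described through an adjoint state.

\begin{theorem}\label{T3}
Assume {\rm(A)}. Let $h\in U$ maximize $J$ and put $u=u_h$. Then
\begin{equation}\label{optcond}
h=\min\Big\{H,\max\Big\{0,\frac{u-\lambda pu-B_1}{2B_2}\Big\}\Big\}\quad\text{a.e. in }\Omega,
\end{equation}
where $p\in H^2(\Omega)$ is the unique solution of
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
&-\Delta p-\lambda\Big(1-\frac{2u}{K}-\frac{2cu}{(1+u^2)^2}-h\Big)p=h &&\text{in }\Omega,\\
&\frac{\partial p}{\partial\eta}+qp=0 &&\text{on }\partial\Omega.
\end{aligned}
\right.
\end{equation}
\end{theorem}

\noindent Formula \eqref{optcond} is the one derived in \cite[(4.11)]{MAS} and used in the
uniqueness proof there. The statement \cite[(1.3)]{MAS} omits the factor $\lambda$; see
Remark \ref{misprint}. Equations \eqref{main}, \eqref{optcond} and \eqref{adjoint} form the
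optimality system (OS).

\begin{theorem}\label{T4}
Assume {\rm(A)} and $B_2>B^*:=1500K/a^3$. In every dimension $N\ge1$, the system {\rm(OS)}
has exactly one solution $(h,u,p)$ with $u>0$ in $\Omega$. Its control $h$ is the only
maximizer of $J$, and
\begin{equation}\label{growth}
J(k)\le J(h)-(B_2-B^*)\|k-h\|_{L^2(\Omega)}^2\quad\text{for all }k\in U.
\end{equation}
\end{theorem}

\noindent The explicit thresholds, the inequality \eqref{growth} and the removal of the
restriction $N\in\{2,3\}$ go beyond \cite{MAS}. They are by-products of three simplifications.

\begin{itemize}
\item In \cite{MAS} the states are located by means of earlier theorems on uniqueness and
asymptotics for the autonomous problem as $\lambda\to\infty$. We use one explicit barrier
instead. A single estimate, \eqref{stab}, then shows that $u_h$ is unique and that it is
Lipschitz and weakly continuous in $h$.
\item We do not differentiate $h\mapsto u_h$, so there is no sensitivity equation.
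Testing the adjoint equation with the difference of two states expands the yield with a
quadratic error (Proposition \ref{expansion}).
\item In \cite{MAS}, following \cite{DL}, uniqueness for (OS) rests on an $H^2$ bound for $p$
that decays with $B_2$, a Sobolev embedding, and coupled energy estimates for two states and
two adjoints. Here it is read off from the expansion that gives Theorem \ref{T3}.
\end{itemize}

Two ideas are kept from \cite{MAS}. The states lie where $f_h(s)/s$ decreases, and the
linearized operator should be compared with the operator that has $u_h$ as its ground state
(see \cite[Lemma 4.2]{MAS}, and \cite{CGM} for $c=0$). The tools are classical. Uniqueness
by Picone-type test functions is the method of Brezis and Oswald \cite{BO}, the existence
step is the method of sub- and supersolutions \cite{Am}, and deducing optimality from a
second-order expansion is standard in control theory \cite{Tr}. No result of \cite{MAS} is
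assumed.

Sections \ref{s2}, \ref{s3}, \ref{s4} and \ref{s5} contain the proofs of Theorems \ref{T1},
\ref{T2}, \ref{T3} and \ref{T4}, respectively.

\section{Existence and uniqueness of positive solutions}\label{s2}

Write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and set
\[
E(v,z)=\int_\Omega\nabla v\cdot\nabla z\dx+q\int_{\partial\Omega}vz\,\mathrm{d}s,
\qquad g(s)=1-\frac sK-\frac{cs}{1+s^2},
\]
so that $f_h(s)=s(g(s)-h)$. Since $q>0$, the form $E$ is an equivalent inner product on
$H^1(\Omega)$. A \emph{positive solution} of \eqref{main} is a function $u\in H^1(\Omega)$
with $u>0$ a.e.\ and
\begin{equation}\label{weak}
E(u,z)=\lambda\int_\Omega(g(u)-h)uz\dx\quad\text{for all }z\in H^1(\Omega)\cap L^\infty(\Omega).
\end{equation}

Put $\ell=aK/4$. The condition $K>K^*$ says that $c/\ell^2<1/(2K)$, whence
\begin{equation}\label{decr}
g'(s)=-\frac1K+c\frac{s^2-1}{(1+s^2)^2}\le-\frac1K+\frac c{s^2}\le-\frac1{2K}
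\quad\text{for }s\ge\ell.
\end{equation}
From $s/(1+s^2)\le1/2$ and $\lambda>\lambda^*$ we get, for every $h\in U$,
\begin{equation}\label{small}
\lambda(g(s)-h)\ge\lambda\Big(a-\frac sK\Big)\ge\frac{\lambda a}2>\mu
\quad\text{for }0\le s\le2\ell.
\end{equation}

The distance to $\partial\Omega$ is $C^2$ near $\partial\Omega$ \cite[Lemma 14.16]{GT}.
Multiplying it by a cutoff gives a nonnegative $d\in C^2(\overline\Omega)$ with $d=0$ and
$\partial d/\partial\eta=-1$ on $\partial\Omega$. Define
\begin{equation}\label{phi}
\mu=\|\Delta e^{-qd}\|_\infty,\qquad \phi=\ell\,(2-e^{-qd}).
\end{equation}
Then $\ell\le\phi\le2\ell<K$ and $-\Delta\phi\le\mu\ell\le\mu\phi$ in $\Omega$, while
$\partial\phi/\partial\eta+q\phi=0$ on $\partial\Omega$. Therefore
\begin{equation}\label{barrier}
E(\phi,z)\le\mu\int_\Omega\phi z\dx\quad\text{for }0\le z\in H^1(\Omega).
\end{equation}

The following lemma is Picone's inequality in the form we need.

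\begin{lemma}\label{picone}
Let $u$ be a positive solution of \eqref{main} with $h\in U$. Then $u\le K$, and the
symmetric form
\[
Q(v,z)=E(v,z)-\lambda\int_\Omega(g(u)-h)vz\dx
\]
satisfies $Q(u,z)=0$ and $Q(z,z)\ge0$ for all $z\in H^1(\Omega)$. Consequently,
\begin{equation}\label{touch}
Q\big(v,(v-tu)^+\big)\ge0\quad\text{for all }v\in H^1(\Omega),\ t\in\mathbb R.
\end{equation}
\end{lemma}

\begin{proof}
Take $z=\min\{(u-K)^+,1\}$ in \eqref{weak}. The left side is nonnegative, and the integrand
on the right is negative wherever $z>0$. Hence $u\le K$. Thus $Q$ is continuous on
$H^1(\Omega)$, and by density it suffices to consider bounded $z$.

For such $z$, the identity $Q(u,z)=0$ is \eqref{weak}. For $\varepsilon>0$ the test function
$\zeta=z^2/(u+\varepsilon)$ satisfies $u\zeta\le z^2$ and
\[
\nabla u\cdot\nabla\zeta=|\nabla z|^2-\Big|\nabla z-\frac{z\nabla u}{u+\varepsilon}\Big|^2
\le|\nabla z|^2 .
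\]
So $\lambda\int_\Omega(g(u)-h)u\zeta\dx=E(u,\zeta)\le E(z,z)$. Letting $\varepsilon\to0$
gives $Q(z,z)\ge0$ by dominated convergence. Finally, if $z=(v-tu)^+$, then
$Q(v,z)=Q(v-tu,z)=Q(z,z)\ge0$.
\end{proof}

\begin{proposition}\label{stability}
Assume {\rm(A)}. Let $u$ and $v$ be positive solutions for the controls $h\in U$ and
$k\in U$, respectively, and let $w=v-u$. Then $\ell\le u,v\le K$, and
\begin{equation}\label{stab}
\int_\Omega vw^2\dx\le2K\int_\Omega(h-k)vw\dx .
\end{equation}
In particular,
\begin{equation}\label{lip}
\|w\|\le\frac{4K}{\sqrt a}\,\|k-h\|.
\end{equation}
\end{proposition}

\begin{proof}
Let $Q$ be the form associated with $u$, and let $z=(\phi-u)^+$. By \eqref{touch} and
\eqref{barrier},
\[
0\le Q(\phi,z)\le\int_\Omega\big[\mu-\lambda(g(u)-h)\big]\phi z\dx .
\]
Wherever $z>0$ we have $u<2\ell$, so the bracket is negative by \eqref{small}. Hence $z=0$
and $u\ge\phi\ge\ell$. The same argument applies to $v$.

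Since $Q(u,\cdot)=0$, the equation for $v$ gives
\begin{equation}\label{diff}
Q(w,z)=Q(v,z)=\lambda\int_\Omega\big[g(v)-g(u)-(k-h)\big]vz\dx
\quad\text{for all }z\in H^1(\Omega).
\end{equation}
Take $z=w$. As $Q(w,w)\ge0$, and $(g(v)-g(u))w\le-w^2/(2K)$ by \eqref{decr}, we obtain
\eqref{stab}. The Cauchy--Schwarz inequality then yields
$\int_\Omega vw^2\dx\le4K^2\int_\Omega v(k-h)^2\dx$, and \eqref{lip} follows from
$aK/4\le v\le K$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}.}

\noindent{\bf Existence:} Let $\tilde f(x,s)=f_h(\min\{K,\max\{\phi(x),s\}\})$. This function
is bounded, and continuous in $s$. By Rellich's theorem, the coercive functional
\[
u\mapsto\frac12E(u,u)-\lambda\int_\Omega\int_0^{u(x)}\tilde f(x,s)\,\mathrm{d}s\dx
\]
is weakly lower semicontinuous on $H^1(\Omega)$. It therefore has a minimizer $u$, which
satisfies $E(u,z)=\lambda\int_\Omega\tilde f(x,u)z\dx$ for all $z\in H^1(\Omega)$. For
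$z_1=(\phi-u)^+$ and $z_2=(u-K)^+$, using \eqref{barrier}, \eqref{small} and $g(K)<0$, we find
\begin{align*}
E(z_1,z_1)&=E(\phi-u,z_1)\le\int_\Omega\big[\mu-\lambda(g(\phi)-h)\big]\phi z_1\dx\le0,\\
E(z_2,z_2)&\le E(u,z_2)=\lambda\int_\Omega(g(K)-h)Kz_2\dx\le0.
\end{align*}
Thus $\phi\le u\le K$. The truncation is inactive, and $u$ is a positive solution.

\noindent{\bf Uniqueness:} Apply Proposition \ref{stability} with $k=h$. \qed

\section{Existence of an optimal control}\label{s3}

Estimate \eqref{stab} spares us the passage to the limit in the state equation.

\medskip
\noindent{\bf Proof of Theorem \ref{T2}.}
We have $J\le HK|\Omega|$, and $U$ is bounded, closed and convex in $L^2(\Omega)$. So there is
a maximizing sequence with $h_n\rightharpoonup h\in U$. The states $u_n=u_{h_n}$ satisfy
$E(u_n,u_n)\le\lambda K^2|\Omega|$ by \eqref{weak}. After passing to a subsequence, they
converge in $L^2(\Omega)$. They are uniformly bounded, so $u_n(u_n-u_h)$ converges in
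$L^2(\Omega)$ as well. By \eqref{stab},
\[
\ell\,\|u_n-u_h\|^2\le2K\int_\Omega(h-h_n)\,u_n(u_n-u_h)\dx\longrightarrow0 .
\]
Hence $\int_\Omega h_nu_n\dx\to\int_\Omega hu_h\dx$. The cost term is convex and continuous,
hence weakly lower semicontinuous, and so $J(h)\ge\lim J(h_n)=\sup_UJ$. \qed

\section{The Optimality System}\label{s4}

We begin by bounding the adjoint state by a multiple of the state.

\begin{lemma}\label{adj}
Assume {\rm(A)}. For each $h\in U$, problem \eqref{adjoint} with $u=u_h$ has a unique weak
solution $p_h\in H^1(\Omega)$. It belongs to $H^2(\Omega)$, and $|\lambda p_h|\le32/a^2$.
\end{lemma}

\begin{proof}
Let $Q$ be the form associated with $u$, and put $b=-ug'(u)$. This function is bounded, and
$b\ge\ell/(2K)=a/8$ by \eqref{decr}. The coefficient in parentheses in \eqref{adjoint} is
$f_h'(u)=g(u)-h-b$, so the weak form of the problem is
\begin{equation}\label{adjweak}
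A(p,z):=Q(p,z)+\lambda\int_\Omega bpz\dx=\int_\Omega hz\dx\quad\text{for all }z\in H^1(\Omega).
\end{equation}
Lemma \ref{picone} gives $A(z,z)\ge(\lambda a/8)\|z\|^2$, and $g\le1$ gives
$A(z,z)\ge E(z,z)-\lambda\|z\|^2$. Thus $E(z,z)\le(1+8/a)A(z,z)$, and the Lax--Milgram theorem
provides a unique solution $p$. On a bounded $C^2$ domain, a weak solution of the homogeneous
Robin problem with $\Delta p\in L^2(\Omega)$ lies in $H^2(\Omega)$ \cite[Section 2.4.2]{Gr}.
(This regularity is not used below.)

Let $t=8H/(\lambda a\ell)$, let $v$ be either $p$ or $-p$, and put $z=(v-tu)^+$. By
\eqref{touch} and \eqref{adjweak},
\[
0\le Q(v,z)\le\int_\Omega(H-\lambda bv)z\dx .
\]
Wherever $z>0$ we have $\lambda bv>\lambda(a/8)t\ell=H$. Hence $z=0$, and
$|\lambda p|\le\lambda tK=32H/a^2\le32/a^2$.
\end{proof}

Theorems \ref{T3} and \ref{T4} both follow from the next estimate.

\begin{proposition}\label{expansion}
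Assume {\rm(A)}, and put $G_h=(1-\lambda p_h)u_h$ and $B^*=1500K/a^3$. For all $h,k\in U$,
\begin{equation}\label{yield}
\Big|\int_\Omega ku_k\dx-\int_\Omega hu_h\dx-\int_\Omega G_h(k-h)\dx\Big|\le B^*\|k-h\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $u=u_h$, $v=u_k$, $w=v-u$ and $p=p_h$. Taking $z=w$ in \eqref{adjweak} and $z=p$ in
\eqref{diff}, we get
\[
\int_\Omega hw\dx=\lambda\int_\Omega p\,\big[R-(k-h)v\big]\dx,
\qquad R:=(g(v)-g(u))v-ug'(u)w .
\]
Since $kv-hu=(k-h)v+hw$ and $v=u+w$, the expression inside the absolute value in
\eqref{yield} equals
\begin{equation}\label{rem}
\int_\Omega(1-\lambda p)(k-h)w\dx+\int_\Omega\lambda pR\dx .
\end{equation}
With $f(s)=sg(s)$, the function $R$ is the Taylor remainder $f(v)-f(u)-f'(u)w$. For
$s\ge\ell$,
\[
|f''(s)|=\Big|\frac2K+c\frac{2-6s^2}{(1+s^2)^3}\Big|\le\frac2K+\frac{6c}{s^2}\le\frac5K,
\]
so $|R|\le5w^2/(2K)$. By Lemma \ref{adj}, \eqref{lip} and $a<1$, the absolute value of
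\eqref{rem} is at most
\[
\Big(\frac{33}{a^2}\cdot\frac{4K}{\sqrt a}+\frac{32}{a^2}\cdot\frac5{2K}\cdot\frac{16K^2}{a}\Big)
\|k-h\|^2\le B^*\|k-h\|^2 .\qedhere
\]
\end{proof}

The cost is a quadratic polynomial in the control, so \eqref{yield} can be restated as
\begin{equation}\label{Jexp}
\Big|J(k)-J(h)-\int_\Omega D_h(k-h)\dx+B_2\|k-h\|^2\Big|\le B^*\|k-h\|^2,
\end{equation}
where $D_h=G_h-B_1-2B_2h$. Also, for $u=u_h$ and $p=p_h$, the right side of \eqref{optcond} is
the $L^2$ projection of $y=(G_h-B_1)/(2B_2)$ onto the closed convex set $U$. As
$D_h=2B_2(y-h)$, a control $h\in U$ satisfies \eqref{optcond} if and only if
\begin{equation}\label{vi}
\int_\Omega D_h(k-h)\dx\le0\quad\text{for all }k\in U.
\end{equation}

\noindent{\bf Proof of Theorem \ref{T3}.}
Lemma \ref{adj} supplies $p$. Let $k\in U$ and $0<\varepsilon\le1$. Since $h$ is optimal,
\eqref{Jexp} gives
\[
0\ge J(h+\varepsilon(k-h))-J(h)\ge
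\varepsilon\int_\Omega D_h(k-h)\dx-\varepsilon^2(B_2+B^*)\|k-h\|^2 .
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves \eqref{vi}, and hence
\eqref{optcond}. \qed

\section{Uniqueness of optimality system}\label{s5}

The previous proof used the lower bound for $J(k)-J(h)$ in \eqref{Jexp}. Uniqueness comes
from the upper bound.

\medskip
\noindent{\bf Proof of Theorem \ref{T4}.}
Theorems \ref{T2} and \ref{T3} provide a solution of (OS) with $u>0$. Let $(h,u,p)$ be any
such solution. Then $h\in U$ by \eqref{optcond}, $u=u_h$ by Theorem \ref{T1}, and $p=p_h$ by
Lemma \ref{adj}. So \eqref{vi} holds, and \eqref{Jexp} gives
\[
J(k)-J(h)\le-(B_2-B^*)\|k-h\|^2\quad\text{for all }k\in U.
\]
This is \eqref{growth}. Since $B_2>B^*$, the control $h$ is the only maximizer of $J$. This
determines $h$, and with it $u=u_h$ and $p=p_h$. \qed

\begin{remark}\label{misprint}
Under (A), there is also at most one solution with $u>0$ for large $B_2$ if the factor
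$\lambda$ is dropped from \eqref{optcond}, as printed in \cite[(1.3)]{MAS}. This replaces
$G_h$ by $\widetilde G_h=\lambda^{-1}G_h+(1-\lambda^{-1})u_h$. Using \eqref{yield} for both
$(h,k)$ and $(k,h)$ gives $\int_\Omega(G_k-G_h)(k-h)\dx\le2B^*\|k-h\|^2$. If $h$ and $k$ are
the controls of two solutions, then adding the two corresponding inequalities \eqref{vi} and
using \eqref{lip} yields
\[
2B_2\|k-h\|^2\le\int_\Omega(\widetilde G_k-\widetilde G_h)(k-h)\dx
\le\Big(\frac{2B^*}\lambda+\Big|1-\frac1\lambda\Big|\frac{4K}{\sqrt a}\Big)\|k-h\|^2 .
\]
Hence $h=k$ when $B_2$ is large.
\end{remark}

\end{document}
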